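# A Characterization of Conformal Inference under Unbounded Covariate Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction under an unknown covariate shift is impossible without assumptions. Existing methods typically assume that the density ratio or the conditional law of the score can be learned. We determine exactly what is needed. Given a class of density ratios and a class of conditional score CDFs, we prove that two-sided dataset-conditional coverage is achievable, uniformly over covariate distributions, if and only if at every scale there is a bound on the size of the sets shattered by *both* the clipped ratio class and the CDF class. Neither class needs to be learnable. The sample complexity is controlled from above and below by a single quantity $D$, which we call the area dimension. Our procedure uses $m=\tilde O(D/\epsilon+1/\epsilon^2)$ target examples and $O(Bm)$ source examples, where $B$ is the clipping level. With high probability it does not undercover, however heavy the tails of the ratio, and it overcovers by at most $\epsilon$ plus the clipping bias. In the worst case over classes, this value of $m$ is optimal up to logarithmic factors.

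## 1 Introduction

Conformal prediction (Vovk et al., 2005a) turns a nonconformity score $s$ into prediction sets $\{y:s(x,y)\le\tau\}$ by calibrating the threshold $\tau$. A *dataset-conditional* guarantee asks that, with high probability over the data, these sets cover a fresh test label with probability at least $1-\alpha$. A *two-sided* guarantee also limits the overcoverage.

Under covariate shift, labeled data come from a source $P$ and test points from a target $Q$ with the same conditional law of the label. Weighted conformal prediction (Tibshirani et al., 2019) restores coverage when $w^*=dQ_X/dP_X$ is known. Wang and Goel (2026) treat an unknown, unbounded $w^*$ in a class $\mathcal W$. They show that if the *clipped* class has small Rademacher complexity, one can learn the clipped ratio, estimate the bias due to clipping, and obtain a two-sided guarantee. Doubly robust methods can rely instead on learning the conditional CDF of the score. Both routes give sufficient conditions. The next example shows that they do not locate the boundary of what is possible.

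**Example 1.1.** Let $x=(\text{age},\text{income})\in\mathbb R^2$ have an arbitrary distribution. The target favors older and wealthier people, so $w^*$ is nondecreasing in both coordinates. Consider two assumptions on the score.

* *Aligned:* it is stochastically increasing in age and in income.
* *Opposed:* it is stochastically increasing in age and decreasing in income.

In both models, neither the ratio nor the conditional CDF can be learned from a bounded number of examples. In the aligned model, no sample size suffices for calibration. In the opposed model, $\tilde O(1/\epsilon^2)$ examples suffice at each fixed clipping level. Appendix B proves these claims.

This leads to our question: *for which classes of density ratios and conditional score distributions is two-sided dataset-conditional coverage possible?* We answer it for every pair of classes, under a mild normalization (Assumption 2.1).

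**A necessary and sufficient condition.** Calibration is possible exactly when the two classes cannot shatter arbitrarily large common sets (Corollary 4.5). For unrestricted scores, this says that the clipped ratio class must have finite fat-shattering dimension. A complexity bound on the clipped class is therefore necessary for every threshold rule.

**Valid coverage without learning the ratio or the bias.** We cover the model by a small family of sequences of boxes. At each point, a box confines the pair (ratio, conditional CDF) to a region of small *area*, although either side may be long. From this cover we build an estimator whose error has a known sign up to $\epsilon$ (Theorem 3.5), so the clipping bias is never estimated.

**Worst-case optimal sample sizes.** Suppose $\mathcal W$ has pseudodimension $d$. The bounds of Wang and Goel require order $B^4d/\epsilon^4$ source and $B^2d/\epsilon^4$ target examples. Theorem 4.1 requires $\tilde O(Bd/\epsilon+B/\epsilon^2)$ and $\tilde O(d/\epsilon+1/\epsilon^2)$, and Proposition 4.4 shows that these cannot both be improved beyond logarithmic factors. All of our source examples are labeled, whereas most of theirs need not be.

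### 1.1 Related Work

**Conformal prediction with unknown weights.** Lei and Candès (2021) bound the coverage gap by the $L_1$ error of the weights. Pournaderi (2026a,b) gives sharp training-conditional bounds and limit laws, including with estimated weights. Qiu et al. (2023) and Yang et al. (2024) show that informative coverage is impossible without assumptions, and give asymptotically valid doubly robust procedures. Adil and Błasiok (2025) give efficient algorithms for target means under particular ratio models.

**Semiparametric estimation.** Our estimator has the augmented weighting form of Robins et al. (1994). Robins and Ritov (1997) prove impossibility when both nuisance functions are unrestricted, and Hirshberg and Wager (2021) obtain efficiency while restricting essentially only the regression. For $d$ discrete covariate values, Zeng et al. (2024) establish the rate $d/n+n^{-1/2}$ up to a logarithm. Our lower bound combines coupled sign perturbations (Robins et al., 2009) with moment matching (Wu and Yang, 2019; Zeng et al., 2024), and carries them out inside arbitrary classes.

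**Dimensions of two classes.** The closest work is that of Hu and Peale (2023). They introduce the mutual fat-shattering dimension, which is the quantity in Corollary 4.5(iii), and relate it to multiaccuracy. Together with the transfer argument of Kim et al. (2022), their results yield the sufficiency direction with a polynomial sample size when $w^*$ is known to be bounded. To our knowledge, the following are new: necessity for procedures that see target data, validity for unbounded ratios, the area scale, and the $D/\epsilon$ rate for general pairs of classes.

**Tools.** Our covering lemma adapts the counting arguments of Alon et al. (1997, 2021). Our forecasting lemma is an instance of defensive forecasting (Vovk et al., 2005b). Related second-order calibration conditions are used by Okoroafor (2026).

## 2 Preliminaries

**Ratios and clipping.** Write $S=s(X,Y)$ and $f_t(x)=\Pr[S\le t\mid X=x]$, which is the same under $P$ and $Q$. For $B\ge1$, the clipped class and the clipping bias are
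$$\mathcal W_B=\{\min(w,B):w\in\mathcal W\},\qquad \Delta_B=\mathbb E_P[(w^*(X)-B)^+].$$
We also use the soft clipping $\bar w=w/(1+w)$.

**Shattering.** A class $\gamma$-shatters $x_1,\dots,x_D$ if there are levels $r_i$ such that every pattern of conditions $h(x_i)\ge r_i+\gamma$ or $h(x_i)\le r_i-\gamma$ is realized by some $h$ in the class.

The letters $c,C$ denote positive absolute constants. We assume that singletons are measurable, and that the rounded restriction of each class to a finite sample depends measurably on the sample.

### 2.1 Problem Statement

A *model* is a pair of classes $\mathcal W\subseteq[0,\infty)^{\mathcal X}$ and $\mathcal F\subseteq[0,1]^{\mathcal X}$. An *instance* consists of any distribution $P_X$, any $w^*\in\mathcal W$ with $\mathbb E_Pw^*=1$, and any conditional law of $S$ with $f_t\in\mathcal F$ for all $t$. The setting of Wang and Goel is the case of unrestricted $\mathcal F$.

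**Assumption 2.1.** $\mathcal W$ contains the constant $1$ and is closed under multiplication by positive constants. $\mathcal F$ contains the constants $0$ and $1$.

Thus the absence of shift is allowed, and ratios are specified up to a normalizing constant, which depends on the unknown $P_X$. We make this assumption throughout.

A procedure sees i.i.d. pairs $(X,S)$ from $P$ and i.i.d. covariates from $Q_X$, and returns $\tau\in\mathbb R\cup\{\infty\}$. On every instance, we require with probability at least $1-\delta$ that
$$Q(S\le\tau)\ge1-\alpha\qquad\text{and}\qquad Q(S<\tau)\le1-\alpha+\Delta_B+\epsilon.\tag{1}$$
For continuous scores, both probabilities equal the coverage. The model is *calibratable* if (1) is achievable with finite sample sizes for all $\alpha,\epsilon,\delta\in(0,1)$ and $B\ge1$.

## 3 Estimation from Box Covers

The bias of a doubly robust estimator is an average of products of two errors. We therefore measure shattering by the product of two gaps.

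**Definition 3.1 (Area dimension).** Points $x_1,\dots,x_D$ are *jointly $\eta$-shattered* if there are numbers $a_i^-<a_i^+$ and $b_i^-<b_i^+$ in $[0,1]$ with
$$(a_i^+-a_i^-)(b_i^+-b_i^-)\ge\eta\tag{2}$$
such that for every $\sigma\in\{-,+\}^D$, some $w\in\mathcal W$ and $f\in\mathcal F$ satisfy
$$\sigma_i=+\ \Rightarrow\ \bar w(x_i)\ge a_i^+,\ f(x_i)\ge b_i^+,\qquad\quad \sigma_i=-\ \Rightarrow\ \bar w(x_i)\le a_i^-,\ f(x_i)\le b_i^-.$$
We write $\operatorname{adim}(\eta)$ for the supremum of all such $D$.

### 3.1 Covering Two Classes at Once

A *box* is a closed axis-parallel rectangle in $[0,1]^2$. A *$\rho$-cover* of a set of pairs $(g,f)\in[0,1]^n\times[0,1]^n$ is a family $\mathcal E$ of sequences $(E_1,\dots,E_n)$ of boxes of area at most $\rho$. For each pair, some sequence must satisfy $(g_i,f_i)\in E_i$ for all $i$.

Let $G,F\subseteq\{0,1/K,\dots,1\}^n$, where $K\ge2$. An *$\eta$-cube* of $(G,F)$ is a set $I\subseteq[n]$ with grid values $a_i^-<a_i^+$, $b_i^-<b_i^+$ satisfying (2) for $i\in I$, such that
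$$G|_I\supseteq\prod_{i\in I}\{a_i^-,a_i^+\},\qquad F|_I\supseteq\prod_{i\in I}\{b_i^-,b_i^+\}.$$

**Lemma 3.2 (Box covering).** If every $\eta$-cube of $(G,F)$ has $|I|\le d$, then $G\times F$ has a $5\eta$-cover with $\log|\mathcal E|\le Cd\log^2(nK)$.

**Corollary 3.3.** Let $\eta\in(0,1]$. On any points $x_1,\dots,x_n$, the pairs $(\bar w,f)$ with $w\in\mathcal W$ and $f\in\mathcal F$ have an $11\eta$-cover with $\log|\mathcal E|\le C\operatorname{adim}(\eta)\log^2(2n/\eta)$.

The ordinary covering numbers of both classes may be exponential in $n$. The saving comes from letting the shape of the box depend on the point and on the pair being covered.

### 3.2 Estimating Coverage

Consider independent variables $A_i\sim\mathrm{Ber}(g_i)$ and $Z_i\sim\mathrm{Ber}(f_i)$ for $i\le n$. We observe $A_i$ and $(1-A_i)Z_i$. Later, $A_i$ will indicate a target example and $Z_i$ a covered label.

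We process the observations in order. Before seeing observation $i$, we issue a forecast $(p_i,q_i)\in[0,1]^2$ of $(g_i,f_i)$. A *test* is a sequence of continuous functions $h_i:[0,1]^2\to[-36,36]$, labeled as type A or type Z. We abbreviate $h_i(p_i,q_i)$ to $h_i$.

**Lemma 3.4 (Forecasting).** For any $N$ tests, there is a forecasting rule such that, with probability at least $1-\delta$ and with $L=200\log(2N/\delta)$,
$$\Big|\sum_i h_i(g_i-p_i)\Big|\le\frac1{50}\sum_i h_i^2+L\qquad\text{for every test of type A},\tag{3}$$
$$\Big|\sum_i h_i(1-g_i)(f_i-q_i)\Big|\le\frac1{50}\sum_i h_i^2(1-g_i)+L\qquad\text{for every test of type Z}.\tag{4}$$

Our weights are a smoothly clipped version of the odds $p/(1-p)$. Define
$$\chi(p)=\begin{cases}0,&p\le\frac12,\\[2pt] \frac92(p-\frac12)^2,&\frac12\le p\le\frac56,\\[2pt] 3p-2,&p\ge\frac56,\end{cases}\qquad \kappa(p)=\frac{p-\chi(p)}{1-p},\qquad \kappa(1)=2.$$
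The estimator is
$$\Psi=\sum_{i=1}^n\psi_i,\qquad \psi_i=\kappa(p_i)(1-A_i)Z_i+(1-p_i)\kappa'(p_i)\,q_i\,(A_i-p_i).\tag{5}$$

**Theorem 3.5 (Estimation with signed error).** Let $\mathcal E$ be a known $\rho$-cover of a set containing $(g,f)$. There is a forecasting rule, depending only on $\mathcal E$, such that with probability at least $1-\delta$,
$$\sum_i\min(g_i,1-g_i)f_i-\mathrm{err}\ \le\ \Psi\ \le\ \sum_ig_if_i+\mathrm{err},$$
where
$$\mathrm{err}=C\Big(\sqrt{\log(2/\delta)\textstyle\sum_ig_i}+\log(2|\mathcal E|/\delta)+\rho n\Big).$$

The right side corresponds to target coverage and the left side to its clipped version. The forecasts need not approach $g$ or $f$. They only approach the correct boxes, and the size of the cover enters outside the square root.

## 4 Conformal Prediction with Box Covers

### 4.1 Dataset-Conditional Coverage Guarantees

> **Algorithm 1.** Input: $\mathcal W,\mathcal F,\alpha,\epsilon,B$, a scale $\eta$, and sizes $k,n$.
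>
> 1. Draw $k$ source examples and let $T$ be the set of their scores.
> 2. For $i=1,\dots,n$, draw $A_i\sim\mathrm{Ber}(1/(B+1))$. If $A_i=1$, draw $X_i\sim Q_X$. Otherwise draw $(X_i,S_i)\sim P$.
> 3. Using only $X_1,\dots,X_n$, construct the cover of Corollary 3.3.
> 4. For each $t\in T$, compute (5) with $Z_i=\mathbf 1[S_i\le t]$ and set $\widehat F(t)=(B+1)\Psi/n$.
> 5. Return the least $t\in T$ with $\widehat F(t)\ge1-\alpha+\epsilon/4$, or $\infty$ if there is none.

**Theorem 4.1 (Sufficiency).** Suppose $D=\operatorname{adim}(c\epsilon/B)$ is finite, and let
$$\Lambda=\log\frac{2B(D+1)}{\epsilon\delta},\qquad m=C\Big(\frac{D\Lambda^2}{\epsilon}+\frac{\Lambda}{\epsilon^2}\Big).$$
With $O(m)$ target examples and $O(Bm)$ source examples, Algorithm 1 satisfies (1) with probability at least $1-\delta$, simultaneously for all $\alpha$.

**Remark 4.2 (Choosing $B$, and double robustness).** The first inequality in (1) does not involve $B$. One may therefore run several pairs $(B,\epsilon_B)$, split $\delta$ among them, and return the smallest threshold. It is valid and overcovers by at most $\min_B(\Delta_B+\epsilon_B)$. A finite union of models is handled by taking the union of their covers. In particular, the guarantee holds if *either* the ratio *or* the conditional CDFs lie in a given class of finite pseudodimension, without knowing which.

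### 4.2 Lower Bounds

**Theorem 4.3 (Necessity).** Let $\eta\in(0,1]$ and let $D$ be an integer with $C\eta^{-3}\le D\le\operatorname{adim}(\eta)$. There is $\alpha\in(0,1)$ with the following property. Suppose a procedure achieves (1) with $\epsilon=\eta/400$, $\delta=1/4$ and some $B\ge5$, using $n$ source and $n$ target examples. Then
$$n\ge c\sqrt D/\log D.$$
If $\mathcal W$ is closed under clipping, then $n\ge cD/\log^5D$.

For fixed $B$, Theorems 4.1 and 4.3 use the dimension at the same scale, up to a constant factor. The other factors in Theorem 4.1 are also needed.

**Proposition 4.4.** Let $|\mathcal X|=D\ge3$ and let both classes be unrestricted, so that $\operatorname{adim}(\eta)\le D$ for all $\eta$. Let $\alpha=1/2$, $\delta=1/4$, $\epsilon\le1/8$ and $B\ge5$. Achieving (1) with $m$ target and $Bm$ source examples requires
$$m\ge c\Big(\frac{D}{\epsilon\log^2D}+\frac1{\epsilon^2}\Big).$$

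### 4.3 The Characterization

**Corollary 4.5.** The following are equivalent.

(i) $(\mathcal W,\mathcal F)$ is calibratable.

(ii) $\operatorname{adim}(\eta)<\infty$ for all $\eta>0$.

(iii) For all $B\ge1$ and $\gamma>0$, the sets that are $\gamma$-shattered by both $\mathcal W_B$ and $\mathcal F$ have bounded size.

*Proof.* Theorems 4.1 and 4.3 show that (i) and (ii) are equivalent.

The map $w\mapsto\bar w$ has slope at least $(1+B)^{-2}$ on $[0,B]$. Hence a set as in (iii) is jointly $4\gamma^2/(1+B)^2$-shattered.

Conversely, in a jointly $\eta$-shattered set both gaps are at least $\eta$. At $x_i$, the low values of $w$ are at most $z_i=a_i^-/(1-a_i^-)\le1/\eta$, and the high values are at least $z_i+\eta$. So $\mathcal W_{2/\eta}$ and $\mathcal F$ both $(\eta/2)$-shatter the set. ∎

For unrestricted $\mathcal F$, condition (iii) says that every $\mathcal W_B$ has finite fat-shattering dimension at every scale. This holds exactly when every $\mathcal W_B$ is a uniform Glivenko–Cantelli class (Alon et al., 1997). The distribution-free, qualitative form of Wang and Goel's complexity assumption is thus necessary as well as sufficient.

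## 5 Conclusion

Conformal calibration under covariate shift fails exactly when the clipped ratio and the conditional score distribution can oscillate freely on the same large sets. Otherwise, a box cover yields valid coverage without any tail condition, even when neither function can be learned. Several questions remain open.

**Exact rates for a given model.** For fixed $B$ and classes closed under clipping, our bounds differ by a factor $1/\epsilon$ and logarithms. For other classes, the lower bound also loses a square root.

**Computation.** Algorithm 1 enumerates a cover and computes fixed points. We make no claim of computational efficiency.

**Wider guarantees.** We treat well-specified models and a single threshold. Misspecification and group-conditional coverage are not addressed.

## A Proofs

### A.1 Standard Inequalities

**Lemma A.1 (Freedman, 1975).** Let $\xi_i$ be martingale differences with $|\xi_i|\le b$, and let $V$ be the sum of their conditional variances. For $x,v>0$,
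$$\Pr\Big[\Big|\sum_i\xi_i\Big|\ge x,\ V\le v\Big]\le2\exp\Big(-\frac{x^2}{2v+2bx/3}\Big).$$

**Lemma A.2 (Haussler and Welzl, 1987).** With probability at least $1-\delta$, an i.i.d. real sample of size $(C/\gamma)\log(2/(\gamma\delta))$ meets every interval of probability greater than $\gamma$.

**Lemma A.3 (Markov's polynomial inequality).** On an interval of length $l$, a polynomial $h$ of degree at most $J$ satisfies $\|h'\|_\infty\le2J^2\|h\|_\infty/l$.

### A.2 Proof of Lemma 3.2 and Corollary 3.3

Let $\Phi(G,F)$ be the number of $\eta$-cubes. The empty cube is counted when $G$ and $F$ are both nonempty. Then $\Phi(G,F)\le(1+n(K+1)^4)^d$.

**Superadditivity.** Fix a coordinate $i$. Let $G_a=\{g\in G:g_i=a\}$ and $F_b=\{f\in F:f_i=b\}$. If $|a-a'||b-b'|\ge\eta$, then
$$\Phi(G_a,F_b)+\Phi(G_{a'},F_{b'})\le\Phi(G,F).\tag{6}$$
Indeed, each cube counted on the left is a cube of $(G,F)$ that avoids coordinate $i$. A cube counted twice extends to a further cube of $(G,F)$, by adding coordinate $i$ with values $\{a,a'\}$ and $\{b,b'\}$. Different cubes have different extensions, which proves (6).

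**Heavy values lie in a small box.** Call $(a,b)$ *heavy* at $i$ if $\Phi(G_a,F_b)>\Phi(G,F)/2$. By (6), any two heavy pairs span a rectangle of area less than $\eta$.

Suppose the bounding box of the heavy pairs has width $l>0$, and choose a leftmost and a rightmost heavy pair. Their second coordinates differ by less than $\eta/l$. Every heavy pair is at horizontal distance at least $l/2$ from one of these two, and so at vertical distance less than $2\eta/l$ from that one. The height of the box is therefore at most $5\eta/l$, and its area is at most $5\eta$. The area bound is trivial when $l=0$.

**Encoding.** Given $(g,f)\in G\times F$, scan $i=1,\dots,n$ while maintaining current classes, initially $(G,F)$.

* If $(g_i,f_i)$ is heavy for the current classes, let $E_i$ be the bounding box of the heavy pairs.
* Otherwise, record $(i,g_i,f_i)$, let $E_i$ be the single point $(g_i,f_i)$, and restrict both current classes to these values at $i$.

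The current classes always contain $g$ and $f$, so $\Phi\ge1$ throughout. Each record at least halves $\Phi$, so there are at most $\log_2\Phi(G,F)$ records. The records determine the whole box sequence. Hence at most $(1+n(K+1)^2)^{\log_2\Phi(G,F)}$ sequences arise, which proves the lemma.

**Rounding.** For the corollary, let $K=\lceil4/\eta\rceil$ and round all values $\bar w(x_i)$ and $f(x_i)$ down to the grid. The points of a $2\eta$-cube of the rounded classes are distinct. They are jointly $\eta$-shattered, because undoing the rounding shrinks each gap by at most $1/K$, and the product by at most $2/K$.

The lemma therefore gives a $10\eta$-cover of the rounded pairs, with $d=\operatorname{adim}(\eta)$. Extend each box by $1/K$ upward and to the right, within $[0,1]^2$. The new boxes cover the original pairs and have area at most $10\eta+2/K+1/K^2\le11\eta$. ∎

### A.3 Proof of Lemma 3.4

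For a test of type A put $\xi_i=h_i(A_i-p_i)$. For type Z put $\xi_i=h_i(1-A_i)(Z_i-q_i)$. For each test and each $\lambda\in\{\pm1/100\}$, define the wealth $M_i=\prod_{j\le i}(1+\lambda\xi_j)$. It is positive because $|\lambda\xi_j|\le1/2$.

Given the past, the forecast $(p,q)$ changes the sum of the $2N$ wealths by
$$H(p,q)(A_i-p)+H'(p,q)(1-A_i)(Z_i-q),$$
where $H$ and $H'$ are known continuous functions. By Brouwer's theorem, the map sending $(p,q)$ to the projection of $(p+H,q+H')$ onto $[0,1]^2$ has a fixed point. We forecast such a point. There $H\cdot(z-p)\le0$ and $H'\cdot(z-q)\le0$ for all $z\in[0,1]$. So the total wealth never increases, and every $M_n\le2N$.

Let $\mathbb E_i$ denote expectation given the first $i-1$ observations. For $|z|\le1/2$ we have $1/(1+z)\le1-z+2z^2$. Hence
$$M_n^{-1}\exp\Big(\sum_i\big(\lambda\,\mathbb E_i\xi_i-2\lambda^2\,\mathbb E_i\xi_i^2\big)\Big)$$
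has mean at most $1$. By Markov's inequality and a union bound, with probability at least $1-\delta$ all $2N$ of these variables are at most $2N/\delta$. On that event,
$$\lambda\sum_i\mathbb E_i\xi_i\le2\lambda^2\sum_i\mathbb E_i\xi_i^2+2\log(2N/\delta).$$
For type A, $\mathbb E_i\xi_i=h_i(g_i-p_i)$ and $\mathbb E_i\xi_i^2\le h_i^2$. For type Z, $\mathbb E_i\xi_i=h_i(1-g_i)(f_i-q_i)$ and $\mathbb E_i\xi_i^2\le h_i^2(1-g_i)$. Using both signs of $\lambda$ gives (3) and (4). ∎

### A.4 Proof of Theorem 3.5

We drop the index $i$. The functions $\chi,\chi',\kappa,\kappa'$ are evaluated at the forecast $p$.

**The clipping function.** The function $\chi$ is convex and continuously differentiable, with $0\le\chi'\le3$ and $(\chi')^2\le18\chi$. The function $\phi(p)=p-\chi(p)$ is concave, equals $p$ on $[0,1/2]$, and vanishes at $1$. Hence $\phi(p)\ge\min(p,1-p)$.

For $p<1$ we have $\kappa'=(\phi+(1-p)\phi')/(1-p)^2$. The numerator lies in $[0,1]$ and vanishes for $p\ge5/6$. So $\kappa'$ is continuous, and
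$$0\le\kappa'\le36,\qquad\kappa'\le216(1-p),\qquad0\le\kappa\le36p.\tag{7}$$

**The tests.** Fix a sequence in $\mathcal E$. Let $(a,b)$ be the projection of $(p,q)$ onto the current box, and put $u=a-p$ and $v=b-q$. These are continuous in $(p,q)$. Let $\underline b$ be the smallest second coordinate in the box. We use seven tests:
$$\text{type A: }\ u,\quad(1-p)v^2,\quad(1-p)\kappa'v,\quad\chi'\underline b,\quad p;\qquad\qquad\text{type Z: }\ v,\quad\kappa'u.$$
Apply Lemma 3.4 to all $7|\mathcal E|$ tests with failure probability $\delta/2$, so that $L=200\log(28|\mathcal E|/\delta)$. Work on its event, and consider a sequence that covers $(g,f)$. By the properties of projection and the area bound,
$$u(g-p)\ge u^2,\qquad v(f-q)\ge v^2,\qquad|(g-a)(f-b)|\le\rho,\qquad|(g-a)(f-\underline b)|\le\rho.\tag{8}$$

**The forecasts approach the boxes.** The tests $u$ and $v$, together with (8), give
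$$\sum u^2\le2L,\qquad\sum(1-g)v^2\le2L.$$
Let $V=\sum(1-p)^2v^2$. Write one factor $1-p$ as $(1-g)+(g-p)$ and use the test $(1-p)v^2$. This gives $V\le2L+V/50+L$, so $V\le4L$.

**The conditional mean.** Using $\phi=(1-p)\kappa$, direct calculation gives
$$\mathbb E_i\psi=\ell f-R,\qquad\ell=\phi(p)+\phi'(p)(g-p),\qquad R=(1-p)\kappa'\,(g-p)(f-q).\tag{9}$$

**The remainder.** We have the identities
$$(g-p)(f-q)=(g-a)(f-b)+v(g-p)+u(f-q)-uv,$$
$$(1-p)u(f-q)=u(1-g)(f-q)+u^2(f-q)+u(g-a)(f-b)+uv(g-a).$$
Together with (8), they imply
$$\big|R-(1-p)\kappa'v\,(g-p)-\kappa'u\,(1-g)(f-q)\big|\le\kappa'\big(2\rho+u^2+2|uv|\big).$$
By (7), the right side is at most $C(\rho+u^2+(1-p)^2v^2)$. The two subtracted terms are controlled by the tests $(1-p)\kappa'v$ and $\kappa'u$, whose squares sum to $O(L)$. Therefore
$$\Big|\sum R\Big|\le C(L+\rho n).\tag{10}$$

**The main term from below.** A tangent lies above a concave function, so $\ell\ge\phi(g)\ge\min(g,1-g)$. Thus
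$$\sum\ell f\ge\sum\min(g,1-g)f.\tag{11}$$

**The main term from above.** We have $\ell-g=-\chi-\chi'(g-p)$. Put $M=\sum\chi f\ge0$. Then
$$\sum(\ell-g)f=-M-\sum\chi'\underline b\,(g-p)-\sum\chi'(f-\underline b)(g-a)-\sum\chi'(f-\underline b)u.$$
Since $0\le\underline b\le f\le1$, both $\sum(\chi'\underline b)^2$ and $\sum(\chi'(f-\underline b))^2$ are at most $18M$. Bound the three sums on the right by the test $\chi'\underline b$, by (8), and by Cauchy–Schwarz, respectively:
$$\sum(\ell-g)f\le-M+(0.36M+L)+3\rho n+6\sqrt{ML}\le16L+3\rho n.\tag{12}$$
The last step uses $6\sqrt{ML}\le0.6M+15L$.

**The noise.** By (7), $|\psi|\le C$ and $\mathbb E_i\psi^2\le C(p^2+g)$. The test $p$ gives $\sum p^2\le2\sum g+2L$. So, on the event of Lemma 3.4, the conditional variances sum to at most the deterministic quantity $C(\sum g+L)$. By Lemma A.1, outside a further event of probability $\delta/2$,
$$\Big|\sum(\psi-\mathbb E_i\psi)\Big|\le C\Big(\sqrt{\log(2/\delta)\textstyle\sum g}+L\Big).$$
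Combining this with (9)–(12) proves the theorem. ∎

### A.5 Proof of Theorem 4.1

Increase $m$ slightly so that $n=(B+1)m$ is an integer, and set $\eta=c\epsilon/B$. By Lemma A.2 we can choose $k=O(B\Lambda/\epsilon)$ so that, with probability at least $1-\delta/4$, every interval missing $T$ has $P$-probability at most $\epsilon/(4B)$. Condition on such a set $T$.

**Reduction to fixed covariates.** The $X_i$ are i.i.d. with density $(B+w^*)/(B+1)$ relative to $P_X$. Give each target example an unobserved score. Conditional on the covariates, the variables $A_i$ and $\mathbf 1[S_i\le t]$ are all independent, with means
$$g_i=\frac{w^*(X_i)}{B+w^*(X_i)},\qquad f_i=f_t(X_i).$$
Since $w^*/B\in\mathcal W$, the cover from Step 3 covers $(g,f)$. Define
$$F_Q(t)=Q(S\le t),\qquad F_B(t)=\mathbb E_P\big[\min(w^*,B)\mathbf 1[S\le t]\big].$$
The sums $\sum g_i$, $\sum g_if_i$ and $\sum\min(g_i,1-g_i)f_i$ have means $m$, $mF_Q(t)$ and $mF_B(t)$. Each is a sum of i.i.d. variables in $[0,1]$ with total variance at most $m$.

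Apply Lemma A.1 to these sums, apply Theorem 3.5 conditionally on the covariates, and take a union bound over $T$. With probability at least $1-\delta/2$, for all $t\in T$,
$$F_B(t)-e\le\widehat F(t)\le F_Q(t)+e,\qquad e=O\Big(\sqrt{\frac\Lambda m}+\frac{\Lambda+D\log^2(2n/\eta)}{m}+B\eta\Big).$$
Taking $c$ small and then the constant in $m$ large gives $e\le\epsilon/4$.

**Coverage.** If $\tau$ is finite, then $F_Q(\tau)\ge\widehat F(\tau)-\epsilon/4\ge1-\alpha$. If $\tau=\infty$, the coverage is $1$.

Let $t'$ be the largest element of $T$ below $\tau$, or $-\infty$ if there is none. By the choice of $\tau$, $F_B(t')\le1-\alpha+\epsilon/2$. Splitting $w^*=\min(w^*,B)+(w^*-B)^+$ gives
$$Q(S<\tau)\le F_B(t')+B\,P(t'<S<\tau)+\Delta_B\le1-\alpha+\Delta_B+\epsilon.$$

Finally, the number of target draws exceeds $2m$ with probability at most $e^{-m/3}\le\delta/4$. In that case we stop and return $\infty$. ∎

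### A.6 Proof of Theorem 4.3

We use binary scores with $\Pr[S=0\mid X=x]=f(x)$ for some $f\in\mathcal F$. These belong to the model by Assumption 2.1. If $\mathcal F$ is convex, adding independent uniform noise on $[0,1]$ gives continuous scores in the model, and the same proof applies with threshold $1$ in place of $0$.

We will construct priors $H_+$ and $H_-$ on instances such that, with probability $1-o(1)$,
$$H_+:\ \ w^*\le5\ \text{ and }\ Q(S=0)>1-\alpha+\epsilon;\qquad\quad H_-:\ \ Q(S=0)<1-\alpha.\tag{13}$$
Then (1) forces $\tau\le0$ under $H_+$ and $\tau>0$ under $H_-$. A successful procedure therefore requires the two laws of the data to be at total variation distance at least $1/2-o(1)$. Here $o(\cdot)$ refers to $D\to\infty$, uniformly in $\eta\ge D^{-1/3}$. The hypothesis $D\ge C\eta^{-3}$ makes $D$ as large as we need.

**Extracting nearly exact levels.** In Definition 3.1, the value of a function at one point may reveal its pattern at other points. We first remove this dependence.

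Let $K=D^{12}$. Take the $2^D$ pairs $(\bar w,f)$ that shatter $D$ points, and round their values down to the grid. At some point, any two of these pairs span a rectangle of area at least $\eta-2/K>\eta/2$. So every $(\eta/2)$-cover has at least $2^D$ members. By Lemma 3.2, there is an $(\eta/10)$-cube on $d\ge cD/\log^2D$ points.

Call these points $x_1,\dots,x_d$ and their levels $a_i^\pm,b_i^\pm$. For each $\sigma\in\{-,+\}^d$ there are $w_\sigma\in\mathcal W$ and $f_\sigma\in\mathcal F$ with
$$0\le\bar w_\sigma(x_i)-a_i^{\sigma_i}<1/K,\qquad0\le f_\sigma(x_i)-b_i^{\sigma_i}<1/K.$$
Put $z_i^\pm=a_i^\pm/(1-a_i^\pm)$. Since $a_i^+-a_i^-\ge\eta/10$, we have $z_i^+\ge1/D$, and $w_\sigma(x_i)\le20/\eta\le D$ whenever $\sigma_i=-$. Call $i$ *large* if $z_i^+\ge D^4$. Whenever we discard indices below, we write $d$ for the number that remain.

**Case 1: at least half the indices are not large.** By pigeonholing, we keep $d\ge cD/\log^3D$ of them with $z_i^+\in[z,2z]$, for some $z\ge1/D$. Divide every $w_\sigma$ by $z$ and set $r_i^\pm=z_i^\pm/z$. The map $a\mapsto a/(1-a)$ has slope $O(D^8)$ on the relevant range, and $1-z_i^-/z_i^+\ge a_i^+-a_i^-$. Hence
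$$w_\sigma(x_i)=r_i^{\sigma_i}+O(D^{-3}),\qquad0\le r_i^-<r_i^+\in[1,2],\qquad\Gamma_i:=(r_i^+-r_i^-)(b_i^+-b_i^-)\ge\frac\eta{10}.\tag{14}$$

Suppose instead that at least half the indices are large, but $\mathcal W$ is closed under clipping. Keep the large indices and replace $w_\sigma$ by $\min(w_\sigma,D^4)/D^4$. This gives (14) with $r_i^-=0$ and $r_i^+=1$. So for such classes the following argument always applies.

*Matching moments.* Let $J=\lceil\log D\rceil$. Let $h$ be a polynomial of degree at most $J$, with supremum norm $\|h\|$ on $[0,4J^2]$. Lemma A.3 gives $|h'|\le\|h\|/2$ on that interval. It follows that $|h(0)|\le\|h\|\le2\max_{[1,4J^2]}|h|$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[1,4J^2]$ of total variation at most $2$ with $\int h\,d\nu=h(0)$ for all such $h$. Draw $\lambda$ from the law proportional to $|\nu|(d\lambda)/\lambda$, and let $\varsigma\in\{\pm1\}$ be the sign of $\nu$ at $\lambda$. Then
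$$\mathbb E[\varsigma\lambda]\ge\tfrac12\mathbb E[\lambda],\qquad\mathbb E[\varsigma\lambda^j]=0\quad(2\le j\le J+1).\tag{15}$$

*The priors.* Draw independent copies $(\lambda_i,\varsigma_i)$ and independent uniform signs $\sigma_i$. Under $H_\pm$, set
$$\omega_i=\pm\varsigma_i\sigma_i,\qquad P_X(x_i)\propto\lambda_i,\qquad w^*\propto w_\sigma,\qquad f=f_\omega.$$
Let $r_i\in[1/2,2]$ and $b_i\in(0,1)$ be the midpoints of $r_i^\pm$ and $b_i^\pm$. Then
$$\mathbb E[\lambda_ir_i^{\sigma_i}]=r_i\,\mathbb E\lambda,\qquad\mathbb E[\lambda_ir_i^{\sigma_i}b_i^{\omega_i}]=r_ib_i\,\mathbb E\lambda\pm\tfrac14\Gamma_i\,\mathbb E[\varsigma\lambda].$$
Consider the averages over $i$ of $\lambda_i$, $\lambda_ir_i^{\sigma_i}$ and $\lambda_ir_i^{\sigma_i}b_i^{\omega_i}$. By Chebyshev's inequality, with probability $1-o(1)$ each is within $D^{-2/5}=o(\eta)$ of its mean. On this event $w_\sigma$ can be normalized, $w^*\le4+o(1)$ on the support, and
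$$Q(S=0)=\theta\pm\beta+o(\eta),\qquad\theta=\frac{\sum r_ib_i}{\sum r_i},\qquad\beta=\frac{\mathbb E[\varsigma\lambda]}{\mathbb E\lambda}\cdot\frac{\sum\Gamma_i}{4\sum r_i}\ge\frac\eta{160}.$$
Off this event, use any fixed instance. Taking $1-\alpha=\theta$ gives (13).

*Indistinguishability.* Let $\mu=1/(24J^2)$. At each $x_i$, draw independent Poisson numbers of target examples, source examples with $S=0$, and source examples with $S=1$. Their means are $\mu\lambda_i$ times $w_\sigma(x_i)$, $f_\omega(x_i)$ and $1-f_\omega(x_i)$.

On the event above, the source and target totals have means at least $\mu d/3$. Given the totals, the examples in random order are i.i.d. from $P$ and $Q_X$. So with probability $1-o(1)$, the counts supply $n_0=\lfloor\mu d/6\rfloor$ examples of each kind.

Replacing $w_\sigma(x_i)$ and $f_\omega(x_i)$ by $r_i^{\sigma_i}$ and $b_i^{\omega_i}$ changes the law of the counts by $O(D^{-2})$ in total variation. It also makes the counts independent across points. Fix one point and drop its index. In the convolution algebra $\ell_1(\mathbb N^3)$, the conditional law of its three counts is $\exp(\mu\lambda(U_\sigma+V_\omega))$, where
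$$U_\sigma=r^\sigma(\delta_{e_1}-\delta_0),\qquad V_\omega=b^\omega\delta_{e_2}+(1-b^\omega)\delta_{e_3}-\delta_0,\qquad\|U_\sigma+V_\omega\|_1\le6.$$
The difference between the laws under $H_+$ and $H_-$ is
$$\sum_{j\ge0}\frac{\mu^j}{j!}\,\mathbb E[\varsigma\lambda^j]\ \mathbb E_\sigma\big[(U_\sigma+V_\sigma)^j-(U_\sigma+V_{-\sigma})^j\big].$$
The last factor vanishes for $j=0,1$, and (15) removes the terms with $2\le j\le J+1$. Since $6\mu\lambda\le1$, the remainder has norm at most $2\sum_{j>J+1}1/j!=o(1/D)$.

Summing over the points, the two laws of $n_0$ source and $n_0$ target examples are at distance $o(1)$. Hence $n>n_0\ge cD/\log^5D$.

**Case 2: at least half the indices are large.** Keep an even number $d\ge cD/\log^2D$ of them. Put
$$\bar b=\frac1d\sum_i\frac{b_i^++b_i^-}2,\qquad\beta=\frac1d\sum_i\frac{b_i^+-b_i^-}2\ge\frac\eta{20},\qquad1-\alpha=\bar b-\frac\beta2.$$

Under $H_+$, let $P_X$ be uniform on the $d$ points, let $w^*=1$, and let $f=f_\omega$ for uniform signs $\omega$. With probability $1-o(1)$, $Q(S=0)=\bar b+o(\eta)$.

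Under $H_-$, choose a uniformly random set $I$ of $d/2$ indices. Let $\sigma_i=+$ exactly on $I$. Let $\omega_i=-$ on $I$, with independent uniform signs elsewhere. Set $w^*\propto w_\sigma$, $f=f_\omega$, and
$$P_X(x_i)\propto\begin{cases}D^{5/2}/w_\sigma(x_i),&i\in I,\\1,&i\notin I.\end{cases}$$
Recall that $w_\sigma\ge D^4$ on $I$ and $w_\sigma\le D$ off $I$. So, up to $D^{-3/2}$ in total variation, $P_X$ is uniform off $I$ and $Q_X$ is uniform on $I$. By Chebyshev's inequality, $Q(S=0)=\bar b-\beta+o(\eta)$ with probability $1-o(1)$. This gives (13).

Replace these marginals by the uniform ones, and $f_\omega(x_i)$ by $b_i^{\omega_i}$. This costs $O(nD^{-3/2})$ in total variation. Under either prior, some point is then sampled twice with probability $O(n^2/d)$. Given no repetition, the two laws coincide: the $2n$ covariates form a uniform tuple of distinct points, and a source score at $x_i$ is independently $0$ with probability $(b_i^++b_i^-)/2$.

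The total variation distance is thus $O(n^2/d+nD^{-3/2})$. Hence $n\ge c\sqrt d\ge c'\sqrt D/\log D$. ∎

### A.7 Proof of Proposition 4.4

Reserve two points $x',x''$. On the other $d=D-2$ points, use the priors of Case 1 with $r_i^-=b_i^-=0$ and $r_i^+=b_i^+=1$. Then $\theta=1/2$, $\beta\ge1/4$ and $n_0\ge cD/\log^2D$ for large $D$. Call the resulting instance $(P_0,Q_0)$.

Let $f(x')=f(x'')=1/2$ and $\pi=8\epsilon$. Define the covariate distributions
$$Q_X=\pi(Q_0)_X+(1-\pi)\delta_{x'},\qquad P_X=\frac5B\big(\pi(P_0)_X+(1-\pi)\delta_{x'}\big)+\Big(1-\frac5B\Big)\delta_{x''}.$$
With probability $1-o(1)$, the ratio is at most $B$ and $Q(S=0)=\frac12\pm\pi(\beta+o(1))$. Since $\pi\beta\ge2\epsilon$, a successful procedure distinguishes the priors.

The expected numbers of examples from $P_0$ and $Q_0$ are $40\epsilon m$ and $8\epsilon m$. If $\epsilon m\le cn_0$, both counts are at most $n_0$ with probability $0.99$. This contradicts the indistinguishability shown in Case 1. So $m\ge cD/(\epsilon\log^2D)$ for large $D$.

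Next take $\pi=0$ and $f(x')=\frac12\pm2\epsilon$. A successful procedure distinguishes these two instances, whose data have Kullback–Leibler divergence $O(m\epsilon^2)$. Pinsker's inequality gives $m\ge c/\epsilon^2$. This bound also covers the case of bounded $D$. ∎

## B Motivating Example

In Example 1.1, $\mathcal W$ consists of the nonnegative functions on $\mathbb R^2$ that are nondecreasing in both coordinates. In the aligned model, $\mathcal F$ consists of the $[0,1]$-valued functions that are nonincreasing in both. In the opposed model, they are nonincreasing in the first coordinate and nondecreasing in the second.

In either model, each class realizes every $\{0,1\}$-pattern on any finite antichain of its own order. So each has infinite fat-shattering dimension, and neither is learnable uniformly over covariate distributions.

**Proposition B.1.** The aligned model is not calibratable. The opposed model has $\operatorname{adim}(\eta)\le1/\eta$, so it admits (1) with $\tilde O(B/\epsilon^2)$ target and $\tilde O(B^2/\epsilon^2)$ source examples.

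*Proof.* In the aligned model, the points $(i,-i)$ form an antichain for both classes. Thus $\operatorname{adim}(1/2)=\infty$, and Corollary 4.5 applies.

For the opposed model, we use an area version of the pigeonhole proof of the Erdős–Szekeres theorem. Take a jointly $\eta$-shattered set, and attach to $x_i$ the open rectangle $(a_i^-,a_i^+)\times(b_i^-,b_i^+)$.

Suppose $i\ne j$ and $x_i\le x_j$ coordinatewise. A pattern with $\sigma_i=+$ and $\sigma_j=-$ gives
$$a_i^+\le\bar w(x_i)\le\bar w(x_j)\le a_j^-,$$
so the two rectangles are disjoint. If $x_i$ and $x_j$ are not comparable coordinatewise, they are comparable in the order respected by $\mathcal F$. The same argument then separates their second intervals.

The rectangles are therefore pairwise disjoint subsets of $[0,1]^2$, each of area at least $\eta$. There are at most $1/\eta$ of them, and Theorem 4.1 gives the stated sample sizes. ∎
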